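# A Short Proof of a Theorem on Proper Efficiency in Linear Fractional Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huong, Yao, and Yen proved that an efficient solution of a linear fractional vector optimization problem is properly efficient in the sense of Geoffrion, provided that two conditions on the recession cone of the polyhedral constraint set hold. We give a short direct proof of their theorem. The trade-off bound comes from two affine inequalities, each of which is checked on the finitely many generators of a polyhedron. No multipliers, sequences, or earlier results on proper efficiency are used. The same proof works under a single, weaker condition on the recession cone, whose scope is illustrated by two examples.

**Mathematics Subject Classification (2010).** 90C29, 90C32.

**Key Words.** Linear fractional vector optimization, Geoffrion's proper efficiency, recession cone, finitely generated convex set.

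## 1 Introduction

In a linear fractional vector optimization problem (LFVOP), several ratios of affine functions are minimized simultaneously over a polyhedral convex set. The basic theory is due to Choo and Atkins [2, 3]. An efficient solution is properly efficient in the sense of Geoffrion [5] if every gain in one criterion is at most a fixed multiple of the loss in some other criterion.

Isermann [10] showed that all efficient solutions of a linear problem are proper, and Choo [1] proved the same for LFVOPs with bounded constraint sets. For unbounded constraint sets the statement is false. Sufficient conditions for that case were found by Huong, Yao, and Yen [7, 8], by Huong, Wen, Yao, and Yen [6], and by Huong and Yen [9].

We are concerned with [8, Theorem 3.4]. It allows both affine and fractional criteria, and it contains the theorems of Isermann and Choo as well as [8, Theorem 3.2]. The original proof, which is the only one known to us, argues by contradiction. It takes a sequence with unbounded trade-offs, extracts a limiting direction, and applies a multiplier rule for efficient solutions (see [11]). Bounded and unbounded sequences are treated separately, and the unbounded case is split further according to which of the criteria involved are affine.

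In this paper, we divide the constraint set into finitely many polyhedra, according to which criteria increase and which decrease. On each piece, one elementary lemma is applied twice: first to the numerators, using efficiency, and then to the denominators, using the hypotheses of the theorem. The two resulting inequalities give the trade-off bound in one line. The only result we quote is that a polyhedral convex set is finitely generated. In particular, the theorems of Isermann and Choo are consequences of the proof, and the multiplier rule is not needed. The argument also recovers the sufficient conditions of [7] and [9], with one assumption removed in each case.

Several ingredients are old. Clearing denominators at the reference value is the parametric device of Dinkelbach [4], and Ţigan [13] already approached fractional proper efficiency through the linear case. Writing a trade-off as a linear trade-off times a ratio of denominators belongs to the scheme of Choo, which is followed in [8]. Our lemma is a routine consequence of finite generation. What we add is the observation that, after the subdivision, this lemma bounds both factors.

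Section 2 fixes the notation, Section 3 contains the proofs, and Section 4 gives the examples.

## 2 Notations and Definitions

A set is *polyhedral convex* if it is defined by finitely many non-strict affine inequalities. The *recession cone* of a nonempty convex set $P\subset\mathbb R^n$ is
$$0^+P=\{z\in\mathbb R^n: x+tz\in P\ \text{ for all } x\in P,\ t\ge 0\}.$$

**Theorem 2.1** (Minkowski–Weyl; see [12, Theorem 19.1]) *For every nonempty polyhedral convex set $P\subset\mathbb R^n$ there are finite sets $V\subset P$ and $Z\subset(0^+P)\setminus\{0\}$ such that each $x\in P$ has the form*
$$x=\sum_{v\in V}\lambda_v v+\sum_{z\in Z}\mu_z z,\qquad \lambda_v\ge0,\quad \mu_z\ge0,\quad \sum_{v\in V}\lambda_v=1. \tag{2.1}$$

Here $P$ may contain lines, and $Z$ may be empty.

Let $K=\{x\in\mathbb R^n: Cx\le d\}$ be nonempty. For a nonempty convex set $P\subset K$ one has $0^+P\subset0^+K$, because $C(x+tz)\le d$ for all $t\ge0$ forces $Cz\le0$.

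For $k\in I:=\{1,\dots,m\}$, let
$$f_k(x)=\frac{a_k^Tx+\alpha_k}{q_k(x)},\qquad q_k(x)=b_k^Tx+\beta_k,$$
where $a_k,b_k\in\mathbb R^n$ and $\alpha_k,\beta_k\in\mathbb R$. As in [8], every $q_k$ is assumed to be positive on $K$. Put
$$I_0=\{k\in I:b_k=0\},\qquad I_1=I\setminus I_0,$$
and consider the problem

$$\text{(VP)}\qquad \text{Minimize } f(x)=(f_1(x),\dots,f_m(x))\ \text{ subject to } x\in K.$$

**Definition 2.2** A point $\bar x\in K$ is *efficient* if every $x\in K$ with $f_k(x)\le f_k(\bar x)$ for all $k\in I$ satisfies $f(x)=f(\bar x)$. The set of these points is denoted by $E$.

**Definition 2.3** (See [5]) A point $\bar x\in E$ is *properly efficient* if there is $M>0$ with the following property: for all $x\in K$ and $i\in I$ with $f_i(x)<f_i(\bar x)$, some $j\in I$ satisfies $f_j(x)>f_j(\bar x)$ and
$$f_i(\bar x)-f_i(x)\le M\big(f_j(x)-f_j(\bar x)\big).$$
The set of these points is denoted by $E^{Ge}$.

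## 3 Sufficient Conditions for Proper Efficiency

We begin by comparing two affine functions on a polyhedron. The constant gradient of an affine function $u$ is written $\nabla u$.

**Lemma 3.1** *Let $P$ be a nonempty polyhedral convex set, and let $u,w$ be affine functions with $w\ge0$ on $P$. Suppose that*

(a) *$u(x)\le0$ for every $x\in P$ with $w(x)=0$;*

(b) *$\langle\nabla u,z\rangle\le0$ for every $z\in(0^+P)\setminus\{0\}$ with $\langle\nabla w,z\rangle=0$.*

*Then $u\le Lw$ on $P$ for all sufficiently large $L$.*

**Proof.** Take $V$ and $Z$ from Theorem 2.1. We have $w(v)\ge0$ for $v\in V$. We also have $\langle\nabla w,z\rangle\ge0$ for $z\in Z$, since $w$ is nonnegative on a ray with direction $z$. Hence each of the finitely many inequalities
$$u(v)\le Lw(v)\quad(v\in V),\qquad \langle\nabla u,z\rangle\le L\langle\nabla w,z\rangle\quad(z\in Z)$$
holds for all large $L$: either the coefficient of $L$ is positive, or it is zero and (a) or (b) applies. Adding these inequalities with the weights in (2.1) gives $u(x)\le Lw(x)$. $\square$

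We can now prove the theorem of Huong, Yao, and Yen.

**Theorem 3.2** ([8, Theorem 3.4]) *Let $\bar x\in E$. Suppose that, for every $z\in(0^+K)\setminus\{0\}$,*
$$b_i^Tz>0\quad\text{for all } i\in I_1, \tag{3.1}$$
*and*
$$\text{no pair }(i,j)\in I_0\times I_1\text{ satisfies }\ a_i^Tz\le0\le\langle\nabla f_j(\bar x),z\rangle. \tag{3.2}$$
*Then $\bar x\in E^{Ge}$.*

**Proof.** For $k\in I$, put $c_k=a_k-f_k(\bar x)b_k$ and $g_k(x)=c_k^T(x-\bar x)$. Substituting $\alpha_k=f_k(\bar x)q_k(\bar x)-a_k^T\bar x$ into $f_k$ gives the first of the following identities, and the quotient rule gives the second:
$$g_k(x)=q_k(x)\big(f_k(x)-f_k(\bar x)\big)\quad(x\in K),\qquad c_k=q_k(\bar x)\nabla f_k(\bar x). \tag{3.3}$$

Fix $i\in I$ and a nonempty set $J\subset I\setminus\{i\}$. The polyhedral convex set
$$P_J=\{x\in K:\ g_j(x)\ge0\ \text{ for } j\in J,\quad g_k(x)\le0\ \text{ for } k\in I\setminus J\}$$
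contains $\bar x$, and therefore contains $\bar x+z$ for every $z\in0^+P_J$. We claim that, for all large $L$,
$$-g_i\le L\sum_{j\in J}g_j\qquad\text{and}\qquad\sum_{j\in J}q_j\le Lq_i\qquad\text{on } P_J. \tag{3.4}$$

*Numerators.* Apply Lemma 3.1 to $u=-g_i$ and $w=\sum_{j\in J}g_j$. If $x\in P_J$ and $w(x)=0$, then $g_k(x)\le0$ for all $k\in I$, so $g_i(x)=0$ by (3.3) and efficiency. This is (a). Since $u$ and $w$ vanish at $\bar x$, condition (b) is just (a) at the point $\bar x+z$.

*Denominators.* Apply Lemma 3.1 to $u=\sum_{j\in J}q_j$ and $w=q_i$. Condition (a) is vacuous, since $q_i>0$ on $K$. For (b), let $z\in(0^+P_J)\setminus\{0\}$ satisfy $b_i^Tz=0$. From $\bar x+z\in P_J$ and (3.3) we get
$$a_i^Tz=c_i^Tz\le0\le\langle\nabla f_j(\bar x),z\rangle\qquad(j\in J). \tag{3.5}$$
As $z\in0^+K$, condition (3.1) gives $i\in I_0$, and then (3.2) gives $J\subset I_0$. So $\langle\nabla u,z\rangle=\sum_{j\in J}b_j^Tz=0$, and the claim is proved.

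There are finitely many pairs $(i,J)$, so one $L>0$ serves for all of them. Now let $x\in K$ and $f_i(x)<f_i(\bar x)$. The set $J=\{j\in I:f_j(x)>f_j(\bar x)\}$ is nonempty by efficiency, it omits $i$, and $x\in P_J$. Put $\delta=\max_{j\in J}\big(f_j(x)-f_j(\bar x)\big)>0$. By (3.3) and (3.4),
$$q_i(x)\big(f_i(\bar x)-f_i(x)\big)=-g_i(x)\le L\sum_{j\in J}g_j(x)\le L\delta\sum_{j\in J}q_j(x)\le L^2\delta\,q_i(x).$$
Dividing by $q_i(x)$ shows that Definition 2.3 holds with $M=L^2$ and any $j$ attaining the maximum. $\square$

**Corollary 3.3** *One has $E=E^{Ge}$ in each of the following cases:*

(i) *$b_k^Tz>0$ for all $k\in I$ and $z\in(0^+K)\setminus\{0\}$* ([8, Theorem 3.2]);

(ii) *$K$ is bounded* ([1]);

(iii) *$b_k=0$ for all $k\in I$* ([10]).

**Proof.** If $0^+K=\{0\}$, as in case (ii), the hypotheses of Theorem 3.2 are vacuous. Otherwise, (i) gives (3.1) and $I_0=\emptyset$, while (iii) gives $I_1=\emptyset$. So Theorem 3.2 applies at every efficient point. $\square$

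Conditions (3.1) and (3.2) were used only in the sentence after (3.5). Keeping just what that step needs gives a stronger statement.

**Theorem 3.4** *Let $\bar x\in E$. If there are no $i,j\in I$ and $z\in0^+K$ such that*
$$b_i^Tz=0<b_j^Tz\qquad\text{and}\qquad a_i^Tz\le0\le\langle\nabla f_j(\bar x),z\rangle, \tag{3.6}$$
*then $\bar x\in E^{Ge}$.*

**Proof.** In the proof of Theorem 3.2, the present assumption and (3.5) give $b_j^Tz\le0$ for all $j\in J$. This verifies (b) for the denominators. The rest of the proof is unchanged. $\square$

The hypotheses of Theorem 3.2 imply that of Theorem 3.4. Indeed, a solution of (3.6) has $z\ne0$ and $j\in I_1$, so it violates (3.1) if $i\in I_1$ and (3.2) if $i\in I_0$.

**Corollary 3.5** *A point $\bar x\in E$ belongs to $E^{Ge}$ under either of the following assumptions.*

(A) *There are no $i\in I$ and $z\in(0^+K)\setminus\{0\}$ with $b_i^Tz=0$ and $a_i^Tz\le0$.*

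(B) *There are no distinct $i,j\in I$ and $z\in(0^+K)\setminus\{0\}$ satisfying either*
$$\langle\nabla f_i(\bar x),z\rangle=\langle\nabla f_j(\bar x),z\rangle=0 \tag{3.7}$$
*or*
$$b_i^Tz=0,\qquad\langle\nabla f_i(\bar x),z\rangle\le0<\langle\nabla f_j(\bar x),z\rangle. \tag{3.8}$$

**Proof.** If $\bar x\notin E^{Ge}$, Theorem 3.4 provides $i,j,z$ satisfying (3.6). Then $z\ne0$, $i\ne j$, and (A) fails. In the notation of (3.3), $c_i^Tz=a_i^Tz\le0$. If $c_k^Tz>0$ for some $k$, then $k\ne i$ and (3.8) holds for the pair $(i,k)$. Otherwise $g_k(\bar x+z)=c_k^Tz\le0$ for all $k$. By efficiency these numbers all vanish, so (3.7) holds. In both cases (B) fails. $\square$

**Remark 3.6** In [9, Corollary 1], assumption (A) is accompanied by the requirement that no nonzero recession direction be orthogonal to all the gradients $\nabla f_k(\bar x)$. The two main theorems of [7], as restated in [9, Propositions 1 and 2], assume (B) and, for $m\ge3$, a further condition on triples of criteria. By Corollary 3.5, both additional requirements can be omitted.

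## 4 Illustrative Examples

The first example shows that Theorem 3.4 is strictly stronger than Theorem 3.2 and Corollary 3.5.

**Example 4.1** Let $K=\mathbb R^2_+$ and
$$f_1(x)=\frac{x_2-x_1}{x_1+1},\qquad f_2(x)=\frac{x_1-x_2}{x_1+2}.$$
At each feasible point the two criteria either both vanish or have opposite signs, so $\bar x=(0,0)$ is efficient. Since $b_1=b_2$, system (3.6) has no solution at any point, and Theorem 3.4 gives $E=E^{Ge}$. On the other hand, $z=(0,1)$ satisfies
$$b_2^Tz=0,\qquad a_2^Tz=-1,\qquad\langle\nabla f_2(\bar x),z\rangle=-\tfrac12,\qquad\langle\nabla f_1(\bar x),z\rangle=1.$$
Thus (3.1), (A), and (B) all fail.

The second example shows that the assumption of Theorem 3.4 cannot be dropped, although it is not necessary for proper efficiency.

**Example 4.2** Let $K=\{x\in\mathbb R^2:x_1\ge0,\ 0\le x_2\le1\}$ and
$$f_1(x)=-x_2,\qquad f_2(x)=\frac{x_2}{x_1+1},\qquad f_3(x)=\frac{-x_2}{x_1+1}.$$
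At every point of $K$, system (3.6) is solved by $(i,j)=(1,3)$ and $z=(1,0)$.

The point $(0,0)$ is efficient, because $f_2(x)\le0$ forces $x_2=0$ and hence $f(x)=0$. Moving from it to $(t,1)$, $t\ge0$, decreases $f_1$ by $1$ and increases only $f_2$, by $1/(t+1)$. Since $t$ is arbitrary, $(0,0)\notin E^{Ge}$.

At the point $(0,1)$ the criterion $f_1$ attains its minimum, and any decrease of $f_2$ or $f_3$ is matched by an equal increase of the other. So $(0,1)\in E^{Ge}$, with $M=1$.

In particular, $\emptyset\ne E^{Ge}\ne E$ for this problem, which answers Question (Q1) of [8] in the affirmative.
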